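# Stability analysis for differential systems with several independent time-changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential systems whose coupled blocks run on independent inverse stable subordinators of indices $\beta_1,\dots,\beta_m$. Put $\theta=1-\sum_i(1-\beta_i)$. Assume that every proper linear subsystem whose clocks can be active at a common instant has a negative exponent. If $\theta>0$, the logarithm of the norm of the linear flow, divided by the intersection local time of the clocks, converges almost surely to a constant in $[-\infty,\infty)$. If $\theta<0$ and no group of clocks is critical, the normalization is $\log t$, the convergence is in probability, and the limit is the exponent of a random product of projections. A negative exponent gives local nonlinear stability when $\theta>0$, and also when $\beta_i+\beta_j<1$ for all $i\ne j$. For planar systems with negative diagonal, we compute the sample exponent when $\theta<0$, and every moment decay exponent when the loop gain has modulus in $(0,1)$. In contrast with the case of one clock, stability of the non-time-changed system is neither necessary nor sufficient.

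## 1. Introduction

Coupled systems whose parts do not share a clock arise in distributed control, parallel optimization and anisotropic transport. The calculus for equations with one random clock is built in [1]. For one inverse $\beta$-stable subordinator, Wu [2] shows that a Hurwitz linear part gives exponential decay in operational time and moments of order at most $t^{-\beta}$. That paper also observes that the type of stability depends on which part of the system the clock acts on. Lyapunov criteria for one random clock are given in [3, 4]. A separate inverse subordinator for each coordinate is introduced in [5], where the clocks are substituted into a given Markov process and do not feed back into its dynamics. Asynchronous iterations are analyzed in [6, 7] under contraction or convexity assumptions.

Here we ask what becomes of the results of [2] when every part has its own clock. Split $\mathbb R^n$ into $m$ blocks of coordinates, with coordinate projections $P_1,\dots,P_m$, and consider

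$$dX(t)=\sum_{i=1}^m P_if(X(t))\,dE^i_t,\qquad X(0)=x_0. \tag{1}$$

Here $E^i_t=\inf\{s:U^i(s)>t\}$, and the $U^i$ are independent subordinators with $\mathbb E e^{-uU^i(s)}=e^{-su^{\beta_i}}$ and $0<\beta_i<1$. The linear system is

$$dX(t)=\sum_{i=1}^m P_iAX(t)\,dE^i_t, \tag{2}$$

with propagator $\Phi(t,s)$. Its solution is in general not a time-change of a solution of $\dot Y=AY$, so the duality used in [2] is unavailable.

For a nonempty set $S\subset\{1,\dots,m\}$ put

$$\theta_S=1-\sum_{i\in S}(1-\beta_i),\qquad \theta=\theta_{\{1,\dots,m\}}.$$

The clocks in $S$ are active at common positive times exactly when $\theta_S>0$ [8]. We then call $S$ a *meeting set*. We call $S$ *critical* if $\theta_S=0$. The same threshold occurs for the contact process with heavy-tailed recoveries [9].

Our results require no contraction property and no Lyapunov function. Suppose that the subsystems belonging to proper meeting sets have negative exponents.

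- If $\theta>0$, system (2) has an almost sure exponent on a random time scale of order $t^\theta$ (Theorem 3.1). For $m\ge2$ this scale is slower than each of the clocks. If all principal block submatrices of $A$ are Hurwitz and the indices are close to 1, the assumption holds and the exponent is negative (Corollary 3.1).
- If $\theta<0$ and no set is critical, $\log\|\Phi(t,0)\|/\log t$ converges in probability to the exponent of a product of projections (Theorem 3.2).

Theorem 3.3 transfers stability locally to (1), when either all clocks meet or no two do. Theorem 3.4 gives explicit planar formulas. The general theorems leave open the cases of a zero exponent, a critical set, and a proper meeting subsystem whose exponent is not negative.

## 2. Preliminaries

We first collect the known results that are used below.

**Lemma 2.1.** ([10]) *Let $E$ be an inverse $\beta$-stable subordinator. Let $Z$ be the support of $dE$, which is the closed range of the subordinator, and put $D(t)=\inf(Z\cap(t,\infty))$.*

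*(a) $(E_{ct})_t$ has the law of $(c^\beta E_t)_t$, and $\log E_t/\log t\to\beta$ almost surely.*

*(b) $\mathbb E(E_1)^k=k!/\Gamma(1+k\beta)$ and $\mathbb P(E_1\le x)\le2x$. The increment $E_{t+1}-E_t$ is stochastically smaller than $E_1$.*

*(c) The variable $\xi=D(t)/t-1$ has density $\pi^{-1}\sin(\pi\beta)\,x^{-\beta}(1+x)^{-1}$ on $(0,\infty)$. Hence $\mathbb P(Z\cap[t,t+\ell]\ne\emptyset)\le C(\ell/t)^{1-\beta}$, and*
$$\mathbb E\xi^s=\frac{\sin\pi\beta}{\sin\pi(\beta-s)},\qquad \beta-1<s<\beta.$$

**Lemma 2.2.** ([11, 12, 13]) *Squared Bessel processes have the following properties.*

*(a) Dimensions add when independent processes are added. A process can be coupled to stay above one of the same dimension started from 0. In dimension at least 2 there are no zeros at positive times.*

*(b) Let $Q$ have dimension $2-2\beta$, with $0<\beta<1$. Started from $q$, it first vanishes at a time distributed as $q/(2\Gamma)$, where $\Gamma$ is a gamma variable of shape $\beta$.*

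*(c) Started from 0, this process has zero set and normalized local time distributed as $(Z,E)$, and the local time is a function of the zero set. Given the zeros in $[0,t]$, the variable $Q_t$ is exponential, with mean twice the time elapsed since the last zero.*

We realize the supports $Z_i$ of $dE^i$ as the zero sets of independent squared Bessel processes $Q^i$. Then $Z_S=\bigcap_{i\in S}Z_i$ is the zero set of $\sum_{i\in S}Q^i$, which has dimension $2-2\theta_S$. Thus $Z_S=\{0\}$ if $\theta_S\le0$. If $\theta_S>0$, the local time $L^S$ of $Z_S$ is an inverse $\theta_S$-stable subordinator, and the clocks in $S$ start afresh at stopping times in $Z_S$.

The map $(E^i_t)\mapsto(2^{-\beta_i}E^i_{2t})$ is invertible and preserves the law of the clocks. All its positive powers are ergodic, because an invariant event agrees almost surely with an event in the trivial germ $\sigma$-field at time 0.

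**Lemma 2.3.** *Let $(\Psi_k)_{k\in\mathbb Z}$ be a stationary ergodic sequence of possibly singular matrices with $\mathbb E\log^+\|\Psi_0\|<\infty$. Write $\Psi_{l,k}=\Psi_{l-1}\cdots\Psi_k$.*

*(a)* ([14]) *Almost surely $k^{-1}\log\|\Psi_{k,0}\|\to\lambda:=\inf_r r^{-1}\mathbb E\log\|\Psi_{r,0}\|$.*

*(b)* ([15, 16]) *Suppose $\lambda>-\infty$. There are $\lambda'<\lambda$ and random splittings $\mathbb R^n=F_k\oplus F'_k$ with $F_k\neq\{0\}$, $\Psi_kF_k=F_{k+1}$ and $\Psi_kF'_k\subset F'_{k+1}$. For each $\eta>0$ there is an almost surely finite $K$ such that, for $l\ge k\ge0$, $u\in F_k$ and $v\in F_k'$,*
$$|\Psi_{l,k}u|\ge \frac{e^{(\lambda-\eta)(l-k)}}{Ke^{\eta k}}|u|,\qquad |\Psi_{l,k}v|\le Ke^{\eta k}e^{\lambda'(l-k)}|v|,\qquad |u|+|v|\le Ke^{\eta k}|u+v|.$$

**Definition 2.1.** A family of nonnegative random variables $W(T)$, $T\ge1$, is *subpolynomial* if $\|W(T)\|_{L^q}\le C_{q,\varepsilon}T^\varepsilon$ for all $1\le q<\infty$ and $\varepsilon>0$.

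Sums and products of such families are subpolynomial. So is the maximum of $O(T)$ nonnegative variables whose moments of each order are uniformly bounded. By Borel–Cantelli, a nondecreasing subpolynomial family is almost surely $O(T^\varepsilon)$ for every $\varepsilon>0$.

**Notation.** Intervals are closed, and $\mathcal F_t$ is generated by the sets $Z_i\cap[0,t]$. An interval is *$S$-full* if it intersects $Z_i$ for every $i\in S$. A clock *rests* on an interval if it is constant there. Positive constants $c,C$ may change from line to line.

Path by path, (1) is a Carathéodory equation in the time $\sum_iE^i_t$. Variation of constants therefore applies, and Gronwall's inequality gives

$$\|\Phi(t,s)^{\pm1}\|\le\exp\Big(\|A\|\sum_i(E^i_t-E^i_s)\Big). \tag{3}$$

Let $P_S=\sum_{i\in S}P_i$, and let $A_S$ be the restriction of $P_SA$ to the range of $P_S$. The *subsystem* $S$ is (2) with the matrix $A_S$ and the clocks in $S$. Its propagator is $\Phi_S$. When $A_S$ is invertible, put

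$$\Pi_S=I-A_S^{-1}P_SA,\qquad \Pi_\emptyset=I.$$

This projection moves the blocks in $S$ to their equilibrium given the other blocks. Suppose that $S'\subset S$, that $A_{S'}$ is invertible, and that the clocks in $S\setminus S'$ rest on $[s,t]$. Then $\Pi_{S'}x$ is a constant solution on $[s,t]$, so on the range of $P_S$

$$\Phi_S(t,s)=\Pi_{S'}+\Phi_{S'}(t,s)(I-\Pi_{S'}). \tag{4}$$

## 3. Stability analysis of systems with several time-changes

Two lemmas on the clocks come first. The first bounds how often they come close to each other without meeting.

**Lemma 3.1.** *Let $\theta_S\ne0$ and $\ell,u>0$.*

*(a) $\mathbb P\big([t+u\ell,t+(u+1)\ell]\text{ is }S\text{-full}\mid\mathcal F_t\big)\le Cu^{\theta_S-1}$.*

*(b) Let $\theta_S>0$, and let $G$ be the gamma distribution function of shape $\theta_S$. On the event that $[t-\ell,t]$ is $S$-full,*
$$\mathbb P\big(Z_S\cap[t,t+u\ell]=\emptyset\mid\mathcal F_t\big)\le G(m/u)\le Cu^{-\theta_S}.$$

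*(c) Let $a\ge0$. Let $K$ count the $S$-full intervals $[a+(r-1)\ell,a+r\ell]$, $r\ge1$, whose left endpoint is smaller than $\inf(Z_S\cap[a+\ell,\infty))$. Then $\mathbb P(K>k)\le Ce^{-ck}$, uniformly in $a$ and $\ell$.*

*Proof.* (a) Condition on the past of the $Q^i$ up to time $t$. By Lemma 2.2(a), the probability is largest when all $Q^i_t$ vanish. Apply Lemma 2.1(c) to each clock and multiply.

(b) Let $Q=\sum_{i\in S}Q^i_t$. On the stated event, $\mathbb E[Q\mid\mathcal F_t]\le2m\ell$ by Lemma 2.2(c). By Lemma 2.2(b), the probability equals $\mathbb E[G(Q/(2u\ell))\mid\mathcal F_t]$. Since $G$ is concave, Jensen's inequality gives the claim.

(c) Let $\theta_S>0$. After each full interval, the next interval intersects $Z_S$ with conditional probability at least $1-G(m)$. Hence $\mathbb P(K>k+1)\le G(m)^k$.

Let $\theta_S<0$. By (a), at every grid time the conditional expected number of later full intervals is at most a constant $C_0$. Their number exceeds $2C_0$ with conditional probability at most $1/2$, and this bound can be iterated. ∎

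For an interval $J\subset(0,\infty)$, let $S(J)=\{i:Z_i\cap J\ne\emptyset\}$. Call $J$ *resolved* if $S(J)$ is empty or $Z_{S(J)}$ intersects $J$. In the second case $S(J)$ is a meeting set.

Starting from $[a,b]$, bisect every unresolved interval, and let $\mathcal P[a,b]$ be the set of intervals at which this stops. Let $L^S(J)$ denote the increment of $L^S$ over $J$.

**Lemma 3.2.** *Suppose that no set is critical, and let $2\le b\le4$. The bisection of $[1,b]$ terminates almost surely. The variable*
$$R=\#\mathcal P[1,b]+\max_{J\in\mathcal P[1,b],\ S(J)\neq\emptyset}\log^+\frac1{L^{S(J)}(J)},$$
*with $\max\emptyset=0$, satisfies $\mathbb P(R>Cx^{2m})\le Ce^{-cx}$ for $x\ge1$, uniformly in $b$.*

*Proof.* Let $J$ be a fixed interval obtained from $[1,b]$ by repeated halving. We claim that

$$\mathbb P\big(Z_S\cap J=\emptyset\text{ and }J\text{ has an }S\text{-full descendant }r\text{ generations down}\big)\le C2^{-c_0r}. \tag{5}$$

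For $\theta_S<0$, Lemma 3.1(a) and a union bound give $C2^{r\theta_S}$.

For $\theta_S>0$, put $\ell=2^{-r}|J|$ and let $t$ be the right endpoint of the first such descendant. If $\sup J-t\le2^{r/2}\ell$, each $Z_i$ with $i\in S$ intersects a fixed final part of $J$ of length at most $C2^{-r/2}$. This has probability at most $C2^{-cr}$ by Lemma 2.1(c). Otherwise apply Lemma 3.1(b) with $u=2^{r/2}$. This proves (5).

*Depth.* Take $x$ to be an integer, and fix an integer $\kappa$ with $c_0(\kappa-1)\ge2$. Along a branch of unresolved intervals, the sets $S(J)$ are nonempty and nonincreasing. Suppose that such a branch reaches generation $\kappa^mx$. Then its sets at generations $j$ and $\kappa j$ coincide for some $j\in\{x,\kappa x,\dots,\kappa^{m-1}x\}$. By (5), the probability that this happens on some branch is at most $C\sum_j2^j2^{-2j}\le C2^{-x}$. So the depth exceeds $x$ with probability at most $Ce^{-cx}$.

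*Number of intervals.* Apply Lemma 3.1(c) and a union bound, with $C_1$ large. Outside an event of probability $Ce^{-cx}$, no $J$ disjoint from $Z_S$ has more than $C_1x$ $S$-full descendants in any one generation up to $x$, for any $S$.

Assume this, and assume that the depth is at most $x$. Let $N_k$ be the largest size of a subtree whose root has $|S(J)|\le k$, with $N_0=1$. In the subtree of an unresolved $J$, at most $1+C_1x^2$ nodes have the same set as $J$. Hence $N_k\le(1+C_1x^2)(1+2N_{k-1})$, and $\#\mathcal P[1,b]\le Cx^{2m}$.

*Local times.* Suppose that $Z_S$ intersects $J$ and $L^S(J)\le\varepsilon$. Then either $Z_S$ intersects the last $\varepsilon$ of $J$, or $L^S$ gains at most $\varepsilon$ in time $\varepsilon$ after the first point of $Z_S\cap J$. By Lemma 2.1, each event has probability at most $C\varepsilon^{1-\theta_S}$. Take $\varepsilon=e^{-C_2x}$ with $C_2$ large, and sum over all $S$ and all $J$ of generation at most $x$. ∎

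We first treat systems whose clocks meet. Their exponents are defined by induction on the set of clocks. For a singleton the hypothesis below is empty, and $\gamma_{\{i\}}$ is the largest real part of an eigenvalue of $A_{\{i\}}$.

**Theorem 3.1.** *Let $S$ be a meeting set with $\gamma_{S'}<0$ for every nonempty $S'\subsetneq S$. There is a constant $\gamma_S\in[-\infty,\infty)$ such that*

$$\lim_{t\to\infty}\frac{\log\|\Phi_S(t,0)\|}{L^S_t}=\gamma_S\quad\text{almost surely.} \tag{6}$$

*It is finite if all off-diagonal entries of $A_S$ are positive. If $\gamma_S<\gamma'\le0$, then*

$$W_S^{\gamma'}(T)=\sup_{0\le s\le t\le T}\big\{\log\|\Phi_S(t,s)\|-\gamma'(L^S_t-L^S_s)\big\} \tag{7}$$

*is subpolynomial.*

*Proof.* We use induction on $|S|$ and write $L=L^S$. Each $A_{S'}$ is invertible, since a vector in its kernel would be a constant solution.

Let $\tau_0=0$ and $\tau_{k+1}=\inf(Z_S\cap[\tau_k+1,\infty))$. The pieces of the clocks in $S$ between these times are independent and identically distributed. Moreover $L_{\tau_1}=L_1$ and $\mathbb P(\tau_1>t)\le Ct^{-\theta_S}$. Put

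$$Y_k=\sup_{\tau_{k-1}\le s\le t\le\tau_k}\log\|\Phi_S(t,s)\|\ge0.$$

*Step 1: $Y_1$ has moments of all orders.* Work on $\{\tau_1\le2^j\}$. Starting from $[0,2^j]$, bisect each interval that is $S$-full, is longer than 1, and begins before $\tau_1$. This produces at most $1+K_1+\dots+K_j$ intervals, where $K_l$ is the count in Lemma 3.1(c) for $a=0$ and $\ell=2^l$.

Each resulting interval that begins before $\tau_1$ either has length 1 or has a clock of $S$ resting on it. Use (3) in the first case and (4) in the second. This gives $Y_1\le B_j$, where

$$B_j=C\Big(1+\sum_{l=1}^jK_l\Big)\Big(1+\sum_{\emptyset\ne S'\subsetneq S}W^0_{S'}(2^j)+\max_{0\le k<2^j}\sum_{i\in S}(E^i_{k+1}-E^i_k)\Big).$$

By the induction hypothesis and Lemmas 2.1(b) and 3.1(c), $B_j$ is subpolynomial in $2^j$. For small $\varepsilon$, the Cauchy–Schwarz inequality yields

$$\mathbb EY_1^q\le\sum_{j\ge1}\mathbb E[B_j^q;\ \tau_1>2^{j-1}]\le C\sum_{j\ge1}2^{\varepsilon qj}\,2^{-\theta_Sj/2}<\infty. \tag{8}$$

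*Step 2: the limit.* Apply Lemma 2.3(a) to the matrices $\Phi_S(\tau_{k+1},\tau_k)$, and let $\lambda$ be their exponent. For $\tau_k\le t\le\tau_{k+1}$,

$$e^{-Y_{k+1}}\|\Phi_S(\tau_{k+1},0)\|\le\|\Phi_S(t,0)\|\le e^{Y_{k+1}}\|\Phi_S(\tau_k,0)\|.$$

Since $Y_k/k\to0$ and $L_{\tau_k}/k\to\mathbb EL_1$, (6) holds with $\gamma_S=\lambda/\mathbb EL_1$.

*Step 3: finiteness.* Let the off-diagonal entries be at least $\alpha>0$. Then solutions with positive coordinates remain positive. Let $\mu$ be the smallest coordinate at the start of an interval.

If a clock rests on the interval, one coordinate stays at least $\mu$. Every other coordinate $x_l$ then has velocity at least $\alpha\mu-\|A\|x_l$ in its own clock, so it stays above $c\mu$. On any interval, a coordinate loses at most the factor $\exp(-\|A\|\Delta E^i)$, where $\Delta E^i$ is the increment of its clock.

Thus $B_j$, with a larger constant, also bounds the logarithmic loss of the smallest coordinate over $[0,\tau_1]$ on $\{\tau_1\le2^j\}$. As in (8), the resulting bound is integrable. The law of large numbers gives $\gamma_S>-\infty$.

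*Step 4: proof of (7).* By Lemma 2.3(a), we can choose $r$ and $b$ so that

$$V_1=\max\{\log\|\Phi_S(\tau_r,0)\|-\gamma'L_{\tau_r},\,-b\}$$

has negative mean. It has moments of all orders. Let $V_j$ be its copy on $[\tau_{r(j-1)},\tau_{rj}]$.

The Marcinkiewicz–Zygmund inequality of order $2q+4$ gives $\mathbb E(V_1+\dots+V_k)_+^q\le Ck^{-2}$. Hence $V_j^*=\sup_{k\ge j}(V_{j+1}+\dots+V_k)$ has moments of all orders.

An interval $[s,t]\subset[0,T]$ consists of consecutive complete blocks and at most $2r$ further pieces, each inside some $[\tau_{k-1},\tau_k]$. Since $\tau_k\ge k$,

$$W^{\gamma'}_S(T)\le\max_{0\le j\le T}V_j^*+2r\max_{1\le k\le T+1}\big\{Y_k+|\gamma'|(L_{\tau_k}-L_{\tau_{k-1}})\big\}.$$

The right side is subpolynomial. ∎

**Corollary 3.1.** *Suppose that every $A_S$, including $A$, is Hurwitz. There is $\beta_*<1$ such that, when all $\beta_i$ exceed $\beta_*$, we have $\theta>0$ and $\gamma_S<0$ for every $S$. In particular, for each $\varepsilon>0$, almost surely $\|\Phi(t,0)\|\le\exp(-t^{\theta-\varepsilon})$ for all large $t$.*

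*Proof.* Restrict to indices with $\theta\ge1/2$. We show by induction that, for indices near 1, $\gamma_S<0$ and $W^0_S$ is subpolynomial with constants independent of the indices.

The constants in Lemma 3.1(c), the moments in Lemma 2.1(b), and the bound $\mathbb P(\tau_1>t)\le Ct^{-1/2}$ are uniform in this range. So Step 1 bounds each moment of $Y_1$ uniformly.

Choose an integer $r$ with $\|e^{rA_S}\|<e^{-1}$. As the indices tend to 1, the Laplace transform of $U^i$ shows that $E^i_t\to t$ locally uniformly in probability. Lemma 2.1(c) shows that $\tau_r\to r$ in probability. The propagator is continuous under locally uniform convergence of the clocks, by the Arzelà–Ascoli theorem and uniqueness. Hence $\Phi_S(\tau_r,0)\to e^{rA_S}$ in probability.

By uniform integrability, $\max\{\log\|\Phi_S(\tau_r,0)\|,-1\}$ has mean at most $-1/2$ for indices near 1. Therefore $\gamma_S<0$, and Step 4 applies with $\gamma'=0$ and uniform constants. ∎

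**Remark 3.1.** When $\gamma_S$ is finite, (6) shows that $t^{-\theta_S}\log\|\Phi_S(t,0)\|$ converges in law to $\gamma_SL^S_1$. For $m$ clocks of equal index $\beta$, the power is $1-m(1-\beta)$. It is positive only when $m<1/(1-\beta)$.

We next take $\theta<0$, so that the clocks never all meet. Suppose that no set is critical and that $A_S$ is invertible for every meeting set. Define

$$\Psi(b,a)=\prod_{J\in\mathcal P[a,b]}\Pi_{S(J)},\qquad \Psi_k=\Psi(2^{k+1},2^k),$$

with later intervals on the left. By scaling, $(\Psi_k)$ is stationary and ergodic. Lemma 3.2 gives $\mathbb E\log^+\|\Psi_0\|<\infty$. Put

$$\gamma(A)=\inf_{r\ge1}\frac{\mathbb E\log\|\Psi_{r-1}\cdots\Psi_0\|}{r\log2}. \tag{9}$$

**Theorem 3.2.** *Suppose that $\theta<0$, that no set is critical, and that $\gamma_S<0$ for every meeting set $S$. Then*

$$\frac{\log\|\Phi(t,0)\|}{\log t}\longrightarrow\gamma(A)\quad\text{in probability.} \tag{10}$$

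*The convergence is almost sure if, for each meeting set, $\|\Phi_S(t,s)\|$ is bounded over $s\le t$ by a deterministic constant. In particular, it is almost sure for every matrix with Hurwitz diagonal blocks when $\beta_i+\beta_j<1$ for all $i\ne j$.*

*The function in (9) is upper semicontinuous, and it is finite for Lebesgue-almost every $A$.*

*Proof. Step 1: approximation by projections.* Take deterministic $a_k\in[2^{k-1},2^{k+1}]$ and $b_k\in[2,4]$. Let $R_k$ be the variable of Lemma 3.2 after $[a_k,b_ka_k]$ is rescaled to $[1,b_k]$. By Borel–Cantelli, $R_k=o(k)$ almost surely.

Let $J=[s,t]\in\mathcal P[a_k,b_ka_k]$ with $S=S(J)\neq\emptyset$. Then $L^S(J)\ge a_k^{\theta_S}e^{-R_k}$. For $\gamma_S<\gamma'<0$, (4) and (7) give

$$\|\Phi(t,s)-\Pi_S\|\le C\exp\big(\gamma'a_k^{\theta_S}e^{-R_k}+W_S^{\gamma'}(4a_k)\big).$$

The last term in the exponent is almost surely $O(a_k^\varepsilon)$ for every $\varepsilon>0$. There are at most $R_k$ intervals. Therefore, almost surely for large $k$,

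$$\|\Phi(b_ka_k,a_k)-\Psi(b_ka_k,a_k)\|\le\exp(-2^{ck}),\qquad \log^+\|\Phi(b_ka_k,a_k)\|=o(k). \tag{11}$$

*Step 2: upper bound.* Let $\lambda=\gamma(A)\log2$. Group the matrices $\Phi(2^{k+1},2^k)$ into blocks of length $r$. By (11) and the ergodic theorem,

$$\limsup_k\frac1k\log\|\Phi(2^k,0)\|\le\frac1r\,\mathbb E\log(\|\Psi_{r,0}\|+\varepsilon).$$

Letting $\varepsilon\downarrow0$ and taking the infimum over $r$ bounds the left side by $\lambda$.

*Step 3: lower bound.* Assume $\lambda>-\infty$. We use a cone argument in the spirit of Ruelle's perturbation theorem [17]. Take $\eta<\lambda-\lambda'$ in Lemma 2.3(b). For $u\in F_k$ with preimages $u_j\in F_j$, and for $v\in F'_k$, define

$$|u|_k=\max_{0\le j\le k}e^{(\lambda-\eta)(k-j)}|u_j|,\qquad |v|_k=\sup_{l\ge k}e^{-\lambda'(l-k)}|\Psi_{l,k}v|,$$

and $|u+v|_k=\max(|u|_k,|v|_k)$. Then $\frac12|x|\le|x|_k\le K^2e^{2\eta k}|x|$, and

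$$|\Psi_ku|_{k+1}\ge e^{\lambda-\eta}|u|_k,\qquad|\Psi_kv|_{k+1}\le e^{\lambda'}|v|_k.$$

By (11), the operator norm $\delta_k$ of $\Phi(2^{k+1},2^k)-\Psi_k$ in these norms tends to 0. So for all $k\ge k_0$, the matrix $\Phi(2^{k+1},2^k)$ maps the cone $\{|v|_k\le|u|_k\}$ into the next cone. It expands the vectors of this cone by at least $e^{\lambda-\eta}-\delta_k$.

Since $\Phi(2^{k_0},0)$ is invertible, $\liminf_k k^{-1}\log\|\Phi(2^k,0)\|\ge\lambda-3\eta$. Thus (10) holds almost surely along $t=2^k$.

*Step 4: intermediate times.* For deterministic $t_k\in[2^k,2^{k+1}]$,

$$\frac{\|\Phi(2^{k+2},0)\|}{\|\Phi(2^{k+2},t_k)\|}\le\|\Phi(t_k,0)\|\le\|\Phi(t_k,2^{k-1})\|\,\|\Phi(2^{k-1},0)\|.$$

By (11), the convergence is almost sure along every such sequence. This proves (10).

If the propagators of the meeting subsystems are bounded, (4) gives $\log^+\|\Phi(t,s)\|\le C\#\mathcal P[2^k,2^{k+1}]=o(k)$ uniformly for $2^k\le s\le t\le2^{k+1}$. Almost sure convergence over all $t$ follows. When $\beta_i+\beta_j<1$ for all pairs, the meeting sets are the singletons and no set is critical.

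*Step 5: dependence on $A$.* We use subharmonicity, following Herman [18]. The $\Pi_S$ are holomorphic on the connected open set of complex matrices for which all meeting sets have $A_S$ invertible.

Each expectation in (9) has the submean property on complex lines. It is also upper semicontinuous, by Fatou's lemma and Lemma 3.2. Along $r=2^j$ the terms of (9) decrease to $\gamma$. Hence $\gamma$ is upper semicontinuous, and it is either plurisubharmonic or identically $-\infty$.

Take a strictly diagonally dominant matrix with negative diagonal and positive off-diagonal entries. Each $\Pi_S$ with $S$ proper then has nonnegative entries and satisfies $\Pi_S\mathbf 1\ge c\mathbf 1$. Since $\mathbb E\#\mathcal P[1,2]<\infty$, $\gamma$ is finite at this matrix.

So $\{\gamma=-\infty\}$ is pluripolar. Its real points form a null set, by Fubini's theorem and the fact that polar subsets of $\mathbb C$ have zero length. ∎

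**Remark 3.2.** The projections, and hence (9), are unchanged when $A$ is multiplied on the left by an invertible block diagonal matrix. As long as the hypotheses of Theorem 3.2 hold, making the blocks faster does not improve the exponent.

**Remark 3.3.** If no set is critical, every symmetric negative definite $A$ satisfies the hypotheses on subsystems in both theorems, including boundedness. Indeed, $d(-X^{\mathsf T}AX)=-2\sum_i|P_iAX|^2dE^i$. So each $\Phi_S$ is nonexpansive in the energy norm, and is a strict contraction once all its clocks have advanced. Hence $\gamma_S<0$ for every meeting set.

The $\Pi_S$ are orthogonal projections in this norm. When $\theta<0$, it follows that $\Psi_0$ is a strict contraction whenever all clocks run in $[1,2]$, so $\gamma(A)<0$.

We now return to the nonlinear system.

**Theorem 3.3.** *Let $f$ be locally Lipschitz, with $|f(x)-Ax|\le C|x|^2$ near 0. Assume one of the following.*

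*(i) $\theta>0$ and $\gamma_S<0$ for every $S$. Put $\gamma=\gamma_{\{1,\dots,m\}}$ and $\nu(t)=L^{\{1,\dots,m\}}_t$.*

*(ii) $m\ge2$, $\beta_i+\beta_j<1$ for all $i\ne j$, the diagonal blocks of $A$ are Hurwitz, and $\gamma:=\gamma(A)<0$. Put $\nu(t)=\log(1+t)$.*

*For each $\gamma'\in(\gamma,0)$ there is an almost surely finite random $K$ such that every solution of (1) with $|x_0|\le1/K$ satisfies*
$$|X(t)|\le K|x_0|e^{\gamma'\nu(t)},\qquad t\ge0.$$

*Proof.* (i) Choose $0<\eta<\min(|\gamma'|,\gamma'-\gamma)$. Apply (7) with $\gamma'-\eta$, and use $\nu(t)=t^{\theta+o(1)}$. This gives a random $K_0$ with

$$\|\Phi(t,s)\|\le K_0e^{(\gamma'-\eta)(\nu(t)-\nu(s))+\eta\nu(t)}=K_0e^{\gamma'(\nu(t)-\nu(s))+\eta\nu(s)}.$$

Put $u=e^{-\gamma'\nu}|X|$. While $X$ is near 0, variation of constants yields

$$u(t)\le K_0|x_0|+CK_0\sup_{s\le t}u(s)^2\,\sum_i\int_0^\infty e^{(\gamma'+\eta)\nu(s)}dE^i_s.$$

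The integrals are finite by Lemma 2.1(a). For small $|x_0|$, continuity of $u$ gives $u\le2K_0|x_0|$ at all times.

(ii) Work in a ball on which $|f(x)-Ax|\le\varepsilon|x|$. On an interval $J$ of $\mathcal P[2^k,2^{k+1}]$ at most one clock runs, and $\int_0^\infty\|e^{uA_{\{i\}}}\|du<\infty$. For small $\varepsilon$, variation of constants gives

$$|X(t)-\Phi(t,s)X(s)|\le C\varepsilon|X(s)|,\qquad s\le t\text{ in }J.$$

Let $\rho_j$ be the number of these intervals in $[2^{rj},2^{r(j+1)}]$. Inside this block, $|X|$ grows by at most the factor $C^{\rho_j}$. Across it, $|X|$ is multiplied by at most $\|\Phi(2^{r(j+1)},2^{rj})\|+\varepsilon C^{\rho_j}$.

Choose $r$, and then $\varepsilon$, so that

$$\mathbb E\log(\|\Psi_{r,0}\|+2\varepsilon C^{\rho_0})<r\gamma'\log2.$$

By (11), the ergodic theorem, and Gronwall's inequality on $[0,1]$, the asserted bound holds until $X$ leaves the ball. For small $|x_0|$, that bound prevents it from leaving. ∎

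**Remark 3.4.** Theorem 3.3 is a local form of the exponential sample-path stability of [2], with a random constant in place of a deterministic one.

Finally, let $m=n=2$ and $A=(a_{ij})$ with $a_{11},a_{22}<0$. Define the loop gain $g$ and the function $M$ by

$$g=\frac{a_{12}a_{21}}{a_{11}a_{22}},\qquad M(s)=\frac{\sin\pi\beta_1\,\sin\pi\beta_2}{\sin\pi(\beta_1-s)\,\sin\pi(\beta_2-s)}.$$

The matrix $A$ is Hurwitz exactly when $g<1$. On $(\max_i\beta_i-1,\min_i\beta_i)$, the function $M$ is strictly log-convex by Lemma 2.1(c). It is symmetric about $\theta/2$, tends to infinity at the endpoints, and satisfies $M(0)=M(\theta)=1$.

**Theorem 3.4.** *Let $m=n=2$, $a_{11},a_{22}<0$, $g\ne0$ and $p>0$.*

*(a) If $\beta_1+\beta_2<1$, then almost surely*
$$\lim_{t\to\infty}\frac{\log\|\Phi(t,0)\|}{\log t}=\frac{\log|g|}{\pi(\cot\pi\beta_1+\cot\pi\beta_2)},$$
*and the denominator on the right is positive.*

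*(b) For all indices, if $|g|<1$ then $\mathbb E\|\Phi(t,0)\|^p=t^{-\zeta+o(1)}$. Here $\zeta$ is the unique root of $|g|^pM(\zeta)=1$ in $(\max(\theta,0),\min_i\beta_i)$.*

*(c) For all indices, if $|g|^p\sin\pi\beta_1\sin\pi\beta_2>\cos^2\big(\pi(\beta_1-\beta_2)/2\big)$, then $\mathbb E\|\Phi(t,0)\|^p$ grows faster than every power of $t$.*

*Proof.* Put $h_1=-a_{12}/a_{11}$ and $h_2=-a_{21}/a_{22}$. Then $\Pi_1x=(h_1x_2,x_2)$ and $\Pi_2x=(x_1,h_2x_1)$. Hence $\Pi_1\Pi_2\Pi_1=g\Pi_1$ and $\Pi_2\Pi_1\Pi_2=g\Pi_2$.

Write $D_i(t)=\inf(Z_i\cap(t,\infty))$. Define $\sigma_0=D_2(1)$, $\sigma_1=D_1(\sigma_0)$, $\sigma_2=D_2(\sigma_1)$, and so on alternately. A related overshoot recursion appears in [9]. Put $d_k=\sigma_k-\sigma_{k-1}$.

On $[\sigma_{k-1},\sigma_k]$ only one clock $i$ runs, namely $i=2$ for odd $k$ and $i=1$ for even $k$. By the strong Markov property and scaling, it advances by $d_k^{\beta_i}e_k$, and $d_{k+1}=\xi_kd_k$. The pairs $(e_k,\xi_k)$ are independent, with the laws of $(E^i_1,D_i(1)-1)$. They are also independent of $\sigma_0$, $d_1$ and the clocks before $\sigma_0$.

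*Part (a).* By the law of large numbers, $k^{-1}\log d_{2k}$ tends to

$$\chi=M'(0)=\pi(\cot\pi\beta_1+\cot\pi\beta_2)=\frac{\pi\sin\pi(\beta_1+\beta_2)}{\sin\pi\beta_1\sin\pi\beta_2}>0.$$

So $k^{-1}\log\sigma_{2k}\to\chi$. After repeated factors are removed, $\Psi_{l,0}$ is an alternating product of $(2+o(1))\,l\log2/\chi$ projections. Thus $\gamma(A)=\log|g|/\chi$, and Theorem 3.2 applies.

*Upper bound in (b).* Rescale the coordinates so that $|h_1|=|h_2|=h=|g|^{1/2}$. With $w=\exp(a_{ii}(E^i_t-E^i_s))$ and $j\ne i$,

$$|X_i(t)|\le w|X_i(s)|+(1-w)\,h\sup_{[s,t]}|X_j|. \tag{12}$$

In particular, $|X(t)|_\infty\le|x_0|_\infty$.

For $\delta>0$, let $\hat\sigma_0=0$ and $\hat\sigma_k=U^i(E^i_{\hat\sigma_{k-1}}+\delta)$, where $i\equiv k\pmod2$. For this $i$, put $b_k=\sup_{t\ge\hat\sigma_k}|X_i(t)|$. By (12), $b_k\le hb_{k-1}+e^{-c\delta}b_{k-2}$. Given $\hat h\in(h,1)$, a large $\delta$ therefore gives $\|\Phi(t,0)\|\le C\hat h^k$ for $t\ge\hat\sigma_k$.

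The gaps of this sequence satisfy $\hat d_k=\hat\xi_k\hat d_{k-1}+\eta_k$. Here $\hat\xi_k$ and $\eta_k$ are independent of the earlier gaps and have the laws of $D_i(1)-1$ and $U^i(\delta)$.

Take $\max(\theta,0)<s<\zeta$, so that $1<M(s)<|g|^{-p}$. Subadditivity of $x^s$ gives $\mathbb E\hat\sigma_k^s\le CM(s)^{k/2}$. Hence

$$\mathbb E\|\Phi(t,0)\|^p\le C\sum_k\hat h^{pk}\,\mathbb P(\hat\sigma_{k+1}>t)\le Ct^{-s}\sum_k\big(\hat h^{2p}M(s)\big)^{k/2}.$$

The series converges when $\hat h$ is close to $h$. Now let $s\uparrow\zeta$.

*Lower bounds in (b) and (c).* For large $y$,

$$\mathbb P\big(1\le E^i_1\le2,\ y+2\le D_i(1)\le2y\big)\ge cy^{-\beta_i}\ge c/y. \tag{13}$$

To see this, require one jump of size in $[y+2,2y-1]$ during operational time $[1,2]$, and require all other jumps up to time 2 to have total size less than 1.

Fix $s\in[\theta/2,\min_i\beta_i)$ and put $x=(\log M)'(s)\ge0$. For $\varepsilon>0$, let $N=\lfloor\log t/(x+4\varepsilon)\rfloor$. Consider the following three independent events.

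1. $\sigma_0\le2$, $E^1_{\sigma_0}+E^2_{\sigma_0}\le C$, and $e^{2\varepsilon N}\le d_1\le2e^{2\varepsilon N}$.
2. For all $j\le2N$, $\big|\sum_{k\le j}\log\xi_k-jx/2\big|\le\varepsilon N$ and $e_j\ge \exp(-\sqrt N)$.
3. $e_{2N+1}\ge1$ and $\xi_{2N+1}\ge e^{4\varepsilon N}$.

By (13), the first and third have probabilities at least $ce^{-2\varepsilon N}$ and $ce^{-4\varepsilon N}$.

Under the density $M(s)^{-N}\prod_{k\le2N}\xi_k^s$, the second event has probability tending to 1. This follows from the law of large numbers and, for the $e_j$, from Hölder's inequality and Lemma 2.1(b). Its original probability is therefore at least $\frac12M(s)^Ne^{-(sx+\varepsilon)N}$ for large $N$.

On the intersection of the three events, for large $t$, we have $\sigma_{2N+1}\le t\le\sigma_{2N+2}$ and $d_k\ge e^{\varepsilon N}$ for $k\le2N+1$. Each of the first $2N+1$ clock advances is then at least $e^{cN}$. By (4),

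$$\Phi(\sigma_{2N+1},\sigma_0)=\Pi_2(\Pi_1\Pi_2)^N+o(|g|^N)=g^N\big(\Pi_2+o(1)\big),$$

uniformly on this event. The second coordinate is frozen on $[\sigma_{2N+1},t]$, and $\Phi(\sigma_0,0)^{-1}$ is bounded by (3). So $\|\Phi(t,0)\|\ge c|g|^N$ on this event. It follows that

$$\liminf_{t\to\infty}\frac{\log\mathbb E\|\Phi(t,0)\|^p}{\log t}\ge\frac{\log(|g|^pM(s))-sx-7\varepsilon}{x+4\varepsilon}.$$

For (b), take $s=\zeta$, so that $x>0$, and let $\varepsilon\downarrow0$. For (c), take $s=\theta/2$, so that $x=0$. The hypothesis says that $|g|^pM(\theta/2)>1$, so the right side tends to infinity as $\varepsilon\downarrow0$. ∎

**Remark 3.5.** For $\beta_1=\beta_2=\beta$, part (b) reads

$$\zeta=\beta-\frac1\pi\arcsin\big(|g|^{p/2}\sin\pi\beta\big).$$

The rate $t^{-\beta}$ of [2], which is common to all moments, is replaced by a strictly slower rate that depends on $p$ and on the coupling.

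If $g<-1$, the matrix is Hurwitz, and the system is stable on a common clock. With independent clocks, $\|\Phi(t,0)\|\to\infty$ almost surely when $\beta_1+\beta_2<1$. For indices near 1 it tends to 0 almost surely, by Corollary 3.1. For every choice of indices, its sufficiently high moments diverge.

**Remark 3.6.** Independent clocks can also stabilize a system. Let $m=n=3$, let $\beta_i+\beta_j<1$ for all pairs, and take

$$A=\begin{pmatrix}-1&8&-8\\1&-1&0\\0&1&-1\end{pmatrix}.$$

This matrix has the eigenvalue 1, with eigenvector $(4,2,1)$. However, $\Pi_3\Pi_2\Pi_1\Pi_3=0$.

Prescribe finitely many large jumps approximately, and keep the remaining jumps small. This shows that, with positive probability, the clocks run in $[1,2]$ exactly in the order $3,1,2,3$. Hence $\gamma(A)=-\infty$. By Theorem 3.2, almost surely all solutions decay faster than every power of $t$.

By upper semicontinuity, all nearby matrices also give almost surely stable systems, although their non-time-changed systems are unstable.
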